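# A short proof of the entropy bound for nonparametric Bayes density estimation on compact metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Strong posterior consistency for kernel mixtures on a compact metric space rests on an $L_1$-entropy bound, the main theorem of Bhattacharya and Dunson (2012). This article gives a short proof of that bound under the same assumptions. Each mixture is approximated by a plain average of a few randomly drawn kernels, so the space is not partitioned and no simplex of weights has to be covered. The argument also lowers the exponent in the bound from $a_1a_3$ to $a_1a_3/(1+a_3)$, up to a logarithmic factor, and this exponent cannot be improved in general. Weaker conditions on the prior follow on the hypersphere and the planar shape space.

**Keywords** Nonparametric Bayes · Kernel mixture · Metric entropy · Empirical method · Posterior consistency · Hypersphere · Shape space

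## 1 Introduction

Kernel mixtures are a standard Bayesian model for densities of directions, shapes and other data on compact non-Euclidean spaces. To show that the posterior concentrates near the true density in total variation, one usually exhibits a sieve that carries almost all the prior mass and has small $L_1$-entropy. Our concern is the entropy calculation.

For Gaussian mixtures on the line, this calculation was made by Ghosal et al. (1999), whose conditions on the prior have recently been relaxed by Bariletto and Walker (2026). For general kernels on compact metric spaces, it is Theorem 2 of Bhattacharya and Dunson (2012). Their proof cuts the space into small cells and replaces the mixing distribution by its vector of cell probabilities. It then covers the simplex of such vectors by cubes, which are counted through a volume comparison and Stirling's formula.

The shortest alternative we know of goes through Wasserstein covering numbers of the set of mixing distributions (Bolley et al. 2007, Theorem A.1; Nguyen 2013, Lemma 4; Gao and van der Vaart 2016, Lemma 4). However, these bounds are themselves obtained by partitioning the space and discretizing the weights. Applied as stated, they also miss the theorem by a logarithmic factor.

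In this article we dispense with the weights. Theorem 1 is proved by drawing kernels at random from the mixing distribution and averaging them. The only tools are the variance of a sample mean and the Cauchy–Schwarz inequality, and the bound obtained is stronger than the original one. Corollary 1 gives the resulting condition for strong consistency.

Covering a convex hull by random averages is Maurey's empirical method (Pisier 1981). Dudley (1987) and Ball and Pajor (1990) refined it for sets with polynomial covering numbers in Hilbert space, and van de Geer (1996) applied such convex hull bounds to mixture models. These deeper results lead to the same exponent as ours, but are not used here. Sampling is also a familiar way to approximate mixture densities (Li and Barron 2000; Nguyen et al. 2025), and bounding an $L_1$ error by an integrated standard deviation is routine in kernel density estimation (Devroye and Györfi 1985). What we add is the observation that the assumptions of Bhattacharya and Dunson force the kernels under an envelope with a small integral. Because of this, the most basic form of Maurey's method proves their whole theorem.

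The proofs are collected in the Appendix. That of Theorem 1, in Sect. 5.1, relies on no other result.

## 2 Entropy and consistency on compact metric spaces

### 2.1 Entropy bound

Let $(M,\rho)$ be a compact metric space carrying a finite Borel measure $\lambda$. Write $\|\cdot\|$ for the norm of $L_1(\lambda)$ and $\mathcal M(M)$ for the set of Borel probability measures on $M$. For each location $\mu\in M$ and each parameter $\theta$ in a Polish space $(\Theta,\rho_2)$, let $K(\mu,\theta)=K(\cdot\,;\mu,\theta)$ be a probability density with respect to $\lambda$. The mixture model is

$$
f(m;P,\theta)=\int_M K(m;\mu,\theta)\,P(\mathrm d\mu),\qquad P\in\mathcal M(M),\ \theta\in\Theta. \tag{1}
$$

Given a continuous function $\phi:\Theta\to[0,\infty)$, put

$$
\Theta_\kappa=\phi^{-1}[0,\kappa],\qquad \mathcal F_\kappa=\{f(\cdot\,;P,\theta):P\in\mathcal M(M),\ \theta\in\Theta_\kappa\}.
$$

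The entropy $N(\epsilon,\mathcal F)$ is the logarithm of the least number of sets of $L_1$-diameter at most $\epsilon$ that cover $\mathcal F$.

The following assumptions are those of Bhattacharya and Dunson (2012), whose labels we keep; their $\mathcal K$ and $N$ are our $\theta$ and $\Theta$. For some positive constants $\kappa_1,a_1,a_2,a_3,A_1,A_2,A_3,b_2$, all $\kappa\ge\kappa_1$ and all $0<r\le1$:

**A5** $|K(m;\mu,\theta)-K(m;\nu,\theta)|\le A_1\kappa^{a_1}\rho(\mu,\nu)$ for $m,\mu,\nu\in M$ and $\theta\in\Theta_\kappa$.

**A6** $|K(m;\mu,\theta)-K(m;\mu,\theta')|\le A_2\kappa^{a_2}\rho_2(\theta,\theta')$ for $m,\mu\in M$ and $\theta,\theta'\in\Theta_\kappa$.

**A7** $\Theta_\kappa$ is compact and is covered by at most $(\kappa/r)^{b_2}$ balls of radius $r$.

**A8** $M$ is covered by at most $A_3r^{-a_3}$ balls of radius $r$.

Throughout, let

$$
\gamma=\frac{a_1a_3}{1+a_3}.
$$

**Theorem 1** *Assume **A5**–**A8**. For every $\epsilon>0$ there is a constant $C(\epsilon)$ such that, for all large $\kappa$,*

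$$
N(\epsilon,\mathcal F_\kappa)\le C(\epsilon)\,\kappa^{\gamma}\log\kappa. \tag{2}
$$

*In particular, let $\kappa_n\to\infty$ and $\mathcal D_n=\mathcal F_{\kappa_n}$. Then $N(\epsilon,\mathcal D_n)\le C(\epsilon)\kappa_n^{a_1a_3}$ for all large $n$, and $N(\epsilon,\mathcal D_n)=o(n)$ if $\kappa_n=o(n^{1/(a_1a_3)})$.*

The second part is Theorem 2 of Bhattacharya and Dunson (2012).

*Remark 1* A proof by partition uses on the order of $\kappa^{a_1a_3}$ atoms, which is already the size of the desired bound. It can afford only a bounded amount of entropy per weight, and so needs a sharp count in the simplex. Sampling uses on the order of $\kappa^\gamma$ atoms, all of equal weight. These are few enough to be listed one by one, at a cost of order $\log\kappa$ each.

The next result shows that the exponent $\gamma$ cannot be lowered in general.

**Proposition 1** *For every integer $d\ge1$ there is a model satisfying **A5**–**A8** with $a_1=d+1$ and $a_3=d$, so that $\gamma=d$, in which $N(1/4,\mathcal F_\kappa)\ge c\kappa^d$ for some $c>0$ and all large $\kappa$.*

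Bhattacharya and Dunson also mention, without a written proof, a variant in which the left sides of **A5** and **A6** are replaced by the $L_1$ distances between the two kernels. They call these assumptions **A5′** and **A6′**. The same sampling inequality covers this variant.

**Proposition 2** *Under **A5′**, **A6′**, **A7** and **A8**, for every $\epsilon>0$ there is a constant $C(\epsilon)$ such that $N(\epsilon,\mathcal F_\kappa)\le C(\epsilon)\kappa^{a_1a_3}$ for all large $\kappa$.*

### 2.2 Strong consistency

Let $\Pi_1$ be a prior on $(P,\theta)$, and let $\Pi$ be the prior on densities obtained from it through (1). The observations are independent with density $f_0$. We say that $f_0$ is in the Kullback–Leibler (KL) support of $\Pi$ if $\Pi\{f:\int f_0\log(f_0/f)\,\mathrm d\lambda<\epsilon\}>0$ for all $\epsilon>0$. The posterior is strongly consistent at $f_0$ if its mass on each $L_1$ neighborhood of $f_0$ tends to one almost surely.

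The passage from entropy to consistency is standard (Ghosal et al. 1999, Theorem 2; for general sample spaces, Ghosal and van der Vaart 2017, Chapter 6).

**Proposition 3** *Let $f_0$ be in the KL support of $\Pi$. Suppose that sets of densities $\mathcal D_n$ satisfy $N(\epsilon,\mathcal D_n)=o(n)$ for each $\epsilon>0$, and $\Pi(\mathcal D_n^c)\le e^{-n\beta}$ for some $\beta>0$ and all large $n$. Then the posterior is strongly consistent at $f_0$.*

**Corollary 1** *Assume **A5**–**A8**, and let $f_0$ be in the KL support of $\Pi$. Suppose that for some $0<a<1/\gamma$, some $\beta>0$ and all large $n$,*

$$
\Pi_1\{(P,\theta):\phi(\theta)>n^a\}\le e^{-n\beta}. \tag{3}
$$

*Then the posterior is strongly consistent at $f_0$.*

Indeed, take $\mathcal D_n=\mathcal F_{n^a}$. Its entropy is $O(n^{a\gamma}\log n)=o(n)$ by (2), and its complement has prior mass at most $e^{-n\beta}$ by (3).

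Assumption **A9** of Bhattacharya and Dunson (2012) requires (3) with $a<1/(a_1a_3)$, so the admissible range of $a$ is enlarged by the factor $1+a_3$. Sufficient conditions for KL support are a separate matter, addressed in their Theorem 1, and are not revisited here.

## 3 Application to the hypersphere and the planar shape space

Let $\theta$ be a scalar precision and $\phi(\theta)=\theta$. A Weibull prior with shape $\alpha$ has tail $\exp(-bt^\alpha)$ for some $b>0$, and so satisfies (3) with $a=1/\alpha$. Corollary 1 therefore gives strong consistency on the KL support whenever $\alpha>\gamma$, whereas **A9** requires $\alpha>a_1a_3$.

The table compares these thresholds, using the constants found in Theorems 6–8 of Bhattacharya and Dunson (2012).

| Space and kernel | $a_1$ | $a_3$ | $a_1a_3$ | $\gamma$ |
|---|---|---|---|---|
| Sphere $S^d$, von Mises–Fisher | $d/2+1$ | $d$ | $d(d+2)/2$ | $d(d+2)/(2d+2)$ |
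| Shape space $\Sigma_2^k$, complex Watson | $k-1$ | $2k-3$ | $(k-1)(2k-3)$ | $k-3/2$ |

In both cases the threshold now grows linearly with the dimension instead of quadratically. On the circle $\gamma=3/4$, so $a=1$ is admissible and a fixed gamma prior on the precision qualifies.

## 4 Summary and future work

The entropy bound for kernel mixtures on compact metric spaces follows from an envelope for the kernels and one variance calculation. The resulting exponent is optimal in general and allows heavier tails in the prior on the precision. Proposition 1 concerns entropy only, and it leaves open how far the tail condition (3) can be relaxed without losing consistency.

## 5 Appendix

Below, $C$ denotes constants that may depend on $\epsilon$ and on the model, but not on $\kappa$, $P$ or $\theta$. The kernel is jointly measurable in $(m,\mu)$, as is implicit in (1). Under **A5** this is automatic, since it is measurable in $m$ and continuous in $\mu$.

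### 5.1 Proof of Theorem 1

*Proof* Fix $\epsilon>0$, a large $\kappa$, and $f=f(\cdot\,;P,\theta)\in\mathcal F_\kappa$.

*Envelope.* Let $r=\kappa^{-a_1/(1+a_3)}$, so that $r^{-a_3}=\kappa^{a_1}r=\kappa^\gamma$. By **A8**, there is a set $Z\subseteq M$ of at most $A_3\kappa^\gamma$ points such that every $\mu\in M$ is within $r$ of one of them. By **A5** and the nonnegativity of $K$, for all $m,\mu\in M$,

$$
K(m;\mu,\theta)\le H(m):=A_1\kappa^\gamma+\sum_{z\in Z}K(m;z,\theta).
$$

Each kernel integrates to one, so $\int H\,\mathrm d\lambda\le B\kappa^\gamma$ with $B=A_1\lambda(M)+A_3$.

*Sampling.* Draw $\mu_1,\dots,\mu_L$ independently from $P$, and put $\bar f=L^{-1}\sum_{i=1}^LK(\mu_i,\theta)$. For each $m$, the variable $\bar f(m)$ has mean $f(m)$. Its variance is at most $H(m)f(m)/L$, because $K^2\le HK$. By Tonelli's theorem and the Cauchy–Schwarz inequality,

$$
\mathrm E\|\bar f-f\|\le\int\sqrt{Hf/L}\;\mathrm d\lambda\le\Big(\frac1L\int H\,\mathrm d\lambda\Big)^{1/2}. \tag{4}
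$$

With $L=\lceil16B\kappa^\gamma/\epsilon^2\rceil$, some outcome therefore satisfies $\|\bar f-f\|\le\epsilon/4$.

*Counting.* Let $\delta=\epsilon/\{8\lambda(M)(A_1\kappa^{a_1}+A_2\kappa^{a_2})\}$, which is at most $1$ for large $\kappa$. Cover $M$ and $\Theta_\kappa$ by balls of radius $\delta$ as in **A8** and **A7**, and pick a point of the covered set in each ball that meets it. Let $G$ be the set of kernels indexed by pairs of picked points. It does not depend on $f$, and

$$
\log|G|\le\log\{A_3\delta^{-a_3}(\kappa/\delta)^{b_2}\}\le C\log\kappa.
$$

By **A5** and **A6**, each $K(\mu_i,\theta)$ is within $L_1$ distance $2\delta\lambda(M)(A_1\kappa^{a_1}+A_2\kappa^{a_2})=\epsilon/4$ of a member of $G$. Hence $f$ is within $\epsilon/2$ of an average of $L$ members of $G$, repetitions allowed. There are at most $|G|^L$ such averages, and the balls of radius $\epsilon/2$ around them cover $\mathcal F_\kappa$. Thus

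$$
N(\epsilon,\mathcal F_\kappa)\le L\log|G|\le C\kappa^\gamma\log\kappa.
$$

This is (2). Since $\gamma<a_1a_3$, we have $\kappa^\gamma\log\kappa\le\kappa^{a_1a_3}$ for large $\kappa$, which gives the statements about $\mathcal D_n$. □

### 5.2 Proof of Proposition 1

*Proof* Let $M=(\mathbb R/\mathbb Z)^d$ with the maximum metric and Lebesgue measure. Take $\Theta=[2,\infty)$, $\phi(\theta)=\theta$ and

$$
K(m;\mu,\theta)=(d+1)(\theta/2)^d\max\{1-\theta\rho(m,\mu),0\}.
$$

This is a probability density in $m$, and **A5**–**A8** hold with $\kappa_1=2$, $a_1=d+1$, $a_2=a_3=d$ and $b_2=1$.

Let $q=\lfloor\kappa/2\rfloor\ge2$ and $J=q^d$. The $J$ kernels with $\theta=\kappa$ centered on a grid of mesh $1/q$ are positive on disjoint sets. The $L_1$ distance between two of their mixtures therefore equals the $\ell_1$ distance between the weight vectors.

The first $J-1$ weights range over a set of volume $1/(J-1)!$ in $\mathbb R^{J-1}$. For a family of these mixtures with diameter at most $1/4$, they lie in an $\ell_1$ ball of radius $1/4$, whose volume is $2^{-(J-1)}/(J-1)!$. Hence $N(1/4,\mathcal F_\kappa)\ge(J-1)\log2\ge c\kappa^d$. □

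### 5.3 Proof of Proposition 2

*Proof* For large $\kappa$, **A8** gives a net $Z\subseteq M$ of radius $\epsilon/(8A_1\kappa^{a_1})$ with $J\le C\kappa^{a_1a_3}$ points. Likewise, **A7** gives a net $T\subseteq\Theta_\kappa$ of radius $\epsilon/(8A_2\kappa^{a_2})$ with $\log|T|\le C\log\kappa$.

Move each location to its nearest point in $Z$, breaking ties in a fixed order, and move $\theta$ to a nearest $\theta'\in T$. By **A5′** and **A6′**, this changes $f(\cdot\,;P,\theta)$ by at most $\epsilon/4$ in $L_1$.

The components of the new mixture lie below $H=\sum_{z\in Z}K(z,\theta')$, whose integral is $J$. By the sampling inequality (4), that mixture is within $\epsilon/4$ of an average of $L=\lceil16J/\epsilon^2\rceil$ of its components. Such an average is determined by $\theta'$ and a multiset of $L$ points of $Z$, so there are at most $|T|\binom{J+L-1}{L}\le|T|\,2^{J+L}$ of them. Hence

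$$
N(\epsilon,\mathcal F_\kappa)\le\log|T|+(J+L)\log2\le C\kappa^{a_1a_3}.\qquad\square
$$
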